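# On retaining coordinates in a random coordinate constrained algorithm for non-convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random coordinate descent algorithms for non-convex problems with a linear constraint and bounds draw a new block of coordinates in every iteration. We show that retaining $O(\log n)$ of the $n$ coordinates between iterations saves a factor of order $n$. For any fixed number of linear constraints with arbitrary coefficients, our algorithm finds a feasible point at which a projected gradient step predicts a decrease of at most $\varepsilon$. Apart from an additive start-up cost, it needs $O(n\Delta/\varepsilon)$ partial derivatives and coordinate changes in expectation, where $\Delta$ is the initial objective gap. This is the order known for problems without coupling constraints. It contains no logarithmic factor and no condition number. In contrast, descent methods that choose their blocks in advance and use no line search need $\Omega(n^2\Delta/\varepsilon)$ operations, whatever the block sizes.

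## 1 Introduction

In many large optimization problems, one partial derivative costs about $1/n$ of a full gradient. Coordinate descent (CD) methods exploit this by working on a few variables at a time, see the survey [19]. We measure their cost in *coordinate operations*. One operation either evaluates a partial derivative at the current iterate or changes one coordinate of the iterate.

Convergence rates of random CD for convex problems with separable constraints are due to Nesterov [13] and to Richtárik and Takáč [16]. Patrascu and Necoara [14] treated the non-convex case. Let $\Phi(x)$ be the decrease predicted by a full projected gradient step, with the step size taken from the coordinate Lipschitz constants. If only bounds are present, one random coordinate step gains at least $\Phi(x)/n$ in expectation. Hence $O(n\Delta/\varepsilon)$ operations lead to a point with $\Phi(x)\le\varepsilon$.

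Linear equality constraints without bounds are studied in [9, 11]. Having both kinds of constraints is harder, since a coordinate can only move if a partner has room to compensate. The guarantee for random pairs then drops to order $\Phi(x)/n^2$, see [10]. A marked slowdown is also observed for support vector machines with a bias term [3]. The greedy rules of [2, 15, 18] find better partners, but use a full gradient in each iteration. Cristofari [4] pairs every coordinate with one that is far from its bounds. His convergence result assumes that each point of the initial level set has a coordinate strictly between its bounds. Rates for this approach are known in the convex case [5, 21].

For non-convex objectives with one linear constraint and bounds, random pairs are analysed in [14]. Ghaffari-Hadigheh, Sinjorgo and Sotirov [7] introduced the $q$-RCCD algorithm, which updates $q\ge2$ random coordinates. The rates in these two papers look linear in $n$. However, they concern a projected gradient step whose step size is divided by $n$ in [14], and by $\binom{n-1}{q-1}$ in [7]. In terms of $\Phi$, the best bound we know for a constraint with general coefficients is $O(n^2\Delta/\varepsilon)$ operations. The projected gradient method has the same bound, because the global Lipschitz constant can be $n$ times the coordinate one.

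The $q$-RCCD algorithm looks for partners by enlarging the block, and then discards the block. We ask what can be gained by *keeping* some coordinates instead. We show that this removes the extra factor $n$ caused by the coupling. With $r$ linear constraints, our algorithm certifies $\Phi(x)\le\varepsilon$ after

$$O\Big(r^5\,n\,\Big(\frac{\Delta}{\varepsilon}+\ln\frac1\rho\Big)\Big)$$

coordinate operations in expectation, where $\rho$ is the relative distance of the starting point from the bounds. The hidden constant is absolute, and all iterates are feasible. We also prove that, already for $r=1$, no schedule of blocks fixed in advance achieves this within a class of methods that contains $q$-RCCD.

Several ingredients are classical. Compensating a move by basic variables is the idea of the convex simplex method [20], and [4] is the closest CD method. Exchanges that increase a determinant appear in [8]. Adding and dropping logarithmic barrier terms is familiar from cutting plane methods [1]. First-order interior point methods, e.g. [17], put a barrier on all variables and use full gradients. The 1-norm smoothness bound is used for CD in [15]. The new ingredient is a small reserve of bases, which carry barriers with geometrically increasing weights and whose derivatives are refreshed at geometrically decreasing rates.

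Section 2 describes the algorithm, and Section 3 studies the stationarity measure. The complexity bound is proved in Section 4 and the lower bound in Section 5.

## 2 A random coordinate constrained descent algorithm with a reserve

Let $A\in\mathbb R^{r\times n}$, $r\geq1$, have columns $a_1,\dots,a_n$. Let $b\in\mathbb R^r$, and let $e,g\in\mathbb R^n$ satisfy $e_i<g_i$ for all $i\in[n]=\{1,\dots,n\}$. We study

$$f^*=\min\{f(x):x\in P\},\qquad P=\{x\in\mathbb R^n: Ax=b,\ e\le x\le g\}.\tag{2.1}$$

The case $r=1$ is the problem of [7].

**Assumption 1.** The function $f$ is continuously differentiable on the box $[e,g]$, and there is an $L>0$ such that

$$\|\nabla f(x')-\nabla f(x)\|_\infty\le L\|x'-x\|_1\qquad\text{for all }x,x'\in[e,g].$$

For twice differentiable $f$, this says that the entries of the Hessian are at most $L$ in absolute value. The $q$-coordinate Lipschitz condition of [7], for any $q\ge2$, implies Assumption 1 with $L=\max_JL_J$. To see this, pass from $x$ to $x'$ one coordinate at a time. Integration along a segment gives

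$$f(x+s)\le f(x)+\langle\nabla f(x),s\rangle+\frac L2\|s\|_1^2,\qquad x,\ x+s\in[e,g].\tag{2.2}$$

**Assumption 2.** The starting point $x^0\in P$ satisfies

$$\rho:=\min_{i\in[n]}\frac{\min\{x_i^0-e_i,\ g_i-x_i^0\}}{g_i-e_i}>0.$$

Starting points on the boundary are treated in Remark 4.8.

Fix a tolerance $\varepsilon>0$, and put $K=200r$ and $p=\lceil\log_4(2n)\rceil$. Each *level* $\ell\in\{0,\dots,p\}$ has a weight and a radius,

$$\omega_\ell=\frac{4^{\ell-p}\,\varepsilon}{K^2},\qquad R_\ell=\frac1K\sqrt{\frac{\omega_\ell}{L}}.$$

These satisfy

$$\omega_\ell=K^2LR_\ell^2,\qquad R_\ell=2^\ell R_0,\qquad\frac{R_\ell}{\omega_\ell}\le\frac{R_0}{\omega_0},\qquad\frac{\varepsilon}{8n}<K^2\omega_0\le\frac{\varepsilon}{2n}.\tag{2.3}$$

**Definition 2.1.** Consider families $\mathcal B=(B_{\ell k})$, with $0\le\ell\le p$ and $k\in[K]$, of pairwise disjoint subsets of $[n]$, each of which indexes linearly independent columns of $A$. Empty sets are allowed. Such a family is a *reserve* if its union $B$ has the largest possible cardinality. A coordinate $j\in B_{\ell k}$ is *retained at level $\ell$*. The coordinates outside $B$ are *free*.

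By maximality, the column of a free coordinate lies in the span of the columns of every $B_{\ell k}$. Each level has at most $Kr$ coordinates. For $r=1$, a reserve is simply a choice of 200 coordinates with nonzero coefficients per level, or of all such coordinates if there are too few.

Write $d_i^-=x_i-e_i$ and $d_i^+=g_i-x_i$. Retained coordinates will stay strictly between their bounds. For $j$ retained at level $\ell$, let $w_j=\omega_\ell$ and

$$\sigma_j=\Big(\frac1{d_j^-}+\frac1{d_j^+}+\frac1{R_\ell}\Big)^{-1},\qquad\beta_j=\sigma_j\Big(\frac1{(d_j^+)^2}-\frac1{(d_j^-)^2}\Big).\tag{2.4}$$

We call $\sigma_j=\sigma_j(x)$ the *width* of $j$. It is smaller than each of $d_j^-$, $d_j^+$ and $R_\ell$. The number $\beta_j$ is the derivative of the barrier $-\ln\sigma_j$. The total barrier weight is

$$\sum_{j\in B}w_j\le Kr\cdot\frac43\,\omega_p=\frac{\varepsilon}{150}.\tag{2.5}$$

**Stored derivatives.** For each $j\in B$ the algorithm stores a value $y_j$ of $\partial_jf$ at the current or an earlier iterate. It computes $y_j$ when $j$ enters the reserve. It recomputes all values of level $\ell$ as soon as the steps taken since the last refresh of that level have total 1-norm greater than $KR_\ell$. By Assumption 1 and (2.3), at the start of every iteration each $j$ retained at level $\ell$ satisfies

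$$|y_j-\partial_jf(x)|\le KLR_\ell=\frac{w_j}{KR_\ell}\le\frac{w_j}{K\sigma_j}.\tag{2.6}$$

**Balancing steps.** An iteration first looks for a multiplier $\lambda\in\mathbb R^r$ with

$$|y_j+w_j\beta_j-\lambda^\top a_j|\le\frac{2w_j}{K\sigma_j}\qquad\text{for all }j\in B.\tag{2.7}$$

By linear programming duality,

$$\min\Big\{\sum_{j\in B}(y_j+w_j\beta_j)\bar s_j:\ \sum_{j\in B}a_j\bar s_j=0,\ \sum_{j\in B}\frac{w_j|\bar s_j|}{\sigma_j}\le1\Big\}=-\min_\lambda\max_{j\in B}\frac{\sigma_j}{w_j}|y_j+w_j\beta_j-\lambda^\top a_j|.\tag{2.8}$$

If (2.7) has no solution, then the left-hand side of (2.8) has a feasible point $\bar s$ of value at most $-2/K$. We may take $\bar s$ with at most $r+1$ nonzero entries, by splitting the variables into positive and negative parts and choosing a basic optimal solution. The *balancing step* is

$$s=\frac{\omega_0}{6K}\,\bar s,\tag{2.9}$$

extended by zeros outside $B$.

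**Trial steps.** If (2.7) has a solution $\lambda$, we call the iteration a *trial*. For $i\in[n]$ define

$$\gamma_i=\partial_if(x)-\lambda^\top a_i,\qquad h_i=\max_{-d_i^-\le t\le d_i^+}\Big(-\gamma_it-\frac L2t^2\Big),\qquad H(x,\lambda)=\sum_{i=1}^nh_i.$$

Let $c_i=d_i^+$ if $\gamma_i<0$, and $c_i=d_i^-$ otherwise. A free coordinate $i$ is *admissible at level $\ell$* if

$$|\gamma_i|\min\{c_i,R_\ell\}\ge\omega_\ell.\tag{2.10}$$

For such $i$ and $\ell$, let $v_j$ be the unique numbers, indexed by the coordinates of level $\ell$, with

$$\sum_{j\in B_{\ell k}}v_ja_j=-a_i\qquad\text{for every }k\in[K].$$

Put $\theta=\max_j|v_j|/\sigma_j$, with $\theta=0$ and $4/\theta=\infty$ if $a_i=0$. The *trial step* $s$ is given by

$$t=\min\Big\{\frac{c_i}2,\frac{R_\ell}2,\frac4\theta\Big\},\qquad s_i=-\operatorname{sign}(\gamma_i)\,t,\qquad s_j=\frac{s_iv_j}K\quad\text{for }j\text{ of level }\ell.\tag{2.11}$$

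All other entries of $s$ are zero. Thus the $K$ sets of the level share the compensation equally, and $As=0$.

If $t\theta=4$, the step is followed by an *exchange*. A coordinate $j$ that attains $\theta$ becomes free, and $i$ takes its place in the set $B_{\ell k}$ that contained $j$.

**Remark 2.2.** A trial step will gain a constant multiple of $\omega_\ell$. Either the reserve absorbs the move and $f$ decreases, or the reserve is too narrow and is improved by $i$. Several levels are used because a heavy barrier is too stiff for the small gains of many coordinates, while a light barrier does not pay for the search for a rare coordinate with a large gain.

**Algorithm 1** (reserve coordinate descent, ResCD).

*Input:* $x^0$, $L$, $\varepsilon$, and the reserve $\mathcal B^0$ of Section 2.1.

*Initialize:* $x\leftarrow x^0$, $\mathcal B\leftarrow\mathcal B^0$, and $y_j\leftarrow\partial_jf(x^0)$ for $j\in B$.

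*Repeat:*

1. If (2.7) has no solution, compute $s$ by (2.9), set $x\leftarrow x+s$, and go to line 5. Otherwise fix a solution $\lambda$.
2. With probability $1/n$, compute $\nabla f(x)$, and stop with output $x$ if $H(x,\lambda)\le\varepsilon$.
3. Draw $i\in[n]$ uniformly. If $i$ is free, compute $\gamma_i$.
4. If $i$ is free and admissible at some level, take the largest such level and compute $s$ by (2.11). Set $x\leftarrow x+s$, and make the exchange if $t\theta=4$.
5. Recompute the stored derivatives that are due.

All random draws are independent, and all other choices follow fixed rules.

### 2.1 Notation

For $C\subseteq[n]$, let $A_C$ be the matrix with columns $a_j$, $j\in C$. Put $\operatorname{vol}(C)=\det(A_C^\top A_C)^{1/2}$ and $\operatorname{vol}(\emptyset)=1$. We define

$$V(x,\mathcal B)=\sum_{\ell=0}^p\sum_{k=1}^K\omega_\ell\ln\Big(\operatorname{vol}(B_{\ell k})\prod_{j\in B_{\ell k}}\sigma_j(x)\Big),\qquad W(x,\mathcal B)=f(x)-V(x,\mathcal B).$$

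The function $W$ is our merit function. Its partial derivative with respect to $x_j$ is $\partial_jf+w_j\beta_j$ for retained $j$, and $\partial_jf$ for free $j$.

Let $\bar x=(e+g)/2$, which need not be feasible. The initial reserve $\mathcal B^0$ is one that maximizes $V(\bar x,\cdot)$. Finding it requires no information on $f$ other than $L$, see also Remark 4.7. We write $\Delta=f(x^0)-f^*$, and $\|\cdot\|$ is the Euclidean norm.

## 3 Stationarity measure

For $x\in P$ we define

$$\Phi(x)=\max_{s:\ x+s\in P}\Big(-\langle\nabla f(x),s\rangle-\frac L2\|s\|^2\Big).\tag{3.1}$$

The maximizer $d(x)$ is the projected gradient step with step size $1/L$, so $-Ld(x)$ is the gradient mapping. The experiments in [7] use the measure $\widetilde M(x)=\max_{x'\in P}\langle\nabla f(x),x-x'\rangle$, which vanishes exactly at stationary points. The following standard facts show that $\Phi$ controls both.

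**Lemma 3.1.** For $x\in P$ and $\lambda\in\mathbb R^r$,

$$\Phi(x)\le H(x,\lambda),\qquad\|Ld(x)\|^2\le2L\Phi(x),$$

$$\Phi(x)\le\widetilde M(x)\le\max\big\{2\Phi(x),\ \operatorname{diam}(P)\sqrt{2L\Phi(x)}\big\}.$$

In particular, $x$ is stationary if and only if $\Phi(x)=0$.

*Proof.* If $As=0$, then $\langle\nabla f(x),s\rangle=\sum_i\gamma_is_i$. Substituting this in (3.1) and dropping the equality constraints gives the first inequality. The second holds because the objective in (3.1) is $L$-strongly concave and vanishes at the feasible point $s=0$.

Dropping the quadratic term gives $\Phi\le\widetilde M$. Finally, let $x'$ attain $\widetilde M(x)>0$. The choice $s=\tau(x'-x)$ gives $\Phi(x)\ge\tau\widetilde M(x)-\frac L2\tau^2\operatorname{diam}(P)^2$ for $\tau\in[0,1]$. Take $\tau=\min\{1,\widetilde M(x)/(L\operatorname{diam}(P)^2)\}$. ∎

In a trial, (2.6) and (2.7) give

$$|\gamma_j+w_j\beta_j|\le\frac{3w_j}{K\sigma_j}\qquad\text{for all }j\in B.\tag{3.2}$$

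It follows that the retained coordinates contribute little to $H$.

**Lemma 3.2.** In every trial, $\sum_{j\in B}h_j\le\varepsilon/2$.

*Proof.* Let $j$ be retained at level $\ell$. By the Cauchy–Schwarz inequality, $\sigma_j^{-2}\le3\big((d_j^-)^{-2}+(d_j^+)^{-2}+R_\ell^{-2}\big)$. Using (3.2), (2.4) and $9/K\le1$, we get

$$-\gamma_j\le w_j\sigma_j\Big(\frac1{(d_j^+)^2}-\frac1{(d_j^-)^2}+\frac3{K\sigma_j^2}\Big)\le w_j\sigma_j\Big(\frac2{(d_j^+)^2}+\frac9{KR_\ell^2}\Big)\le\frac{2w_j}{d_j^+}+\frac{9w_j}{KR_\ell}.$$

Hence, for $0\le t\le d_j^+$,

$$-\gamma_jt-\frac L2t^2\le2w_j+\frac{9w_j}{KR_\ell}\,t-\frac L2t^2\le2w_j+\frac{81w_j^2}{2K^2LR_\ell^2}\le43w_j.$$

The case $-d_j^-\le t\le0$ is symmetric. So $h_j\le43w_j$, and (2.5) completes the proof. ∎

In a trial, let $I$ be the set of free coordinates that are admissible at some level. For $i\in I$, let $\ell(i)$ be the largest such level.

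**Lemma 3.3.** In a trial with $H(x,\lambda)>\varepsilon$,

$$\sum_{i\in I}\omega_{\ell(i)}\ge\frac{\varepsilon}{8K^2}.$$

*Proof.* Suppose that a free coordinate $i$ is not admissible at level $\ell$. If $c_i\le R_\ell$, then $h_i\le|\gamma_i|c_i<\omega_\ell$. Otherwise $|\gamma_i|<\omega_\ell/R_\ell$, and $h_i\le\gamma_i^2/(2L)<K^2\omega_\ell/2$. In both cases

$$h_i\le K^2\omega_\ell/2.\tag{3.3}$$

By (3.3) with $\ell=0$ and (2.3), the free coordinates outside $I$ contribute at most $\varepsilon/4$ to $H$. Together with Lemma 3.2, this gives $\sum_{i\in I}h_i>\varepsilon/4$.

If $\ell(i)=p$ for some $i\in I$, the claim follows from $\omega_p=\varepsilon/K^2$. Otherwise, (3.3) at level $\ell(i)+1$ gives $h_i\le2K^2\omega_{\ell(i)}$ for every $i\in I$. Summing over $I$ proves the claim. ∎

## 4 Convergence analysis of the ResCD algorithm

We show that every step decreases $W$, and then charge the work to this decrease. We begin with an analogue of (2.2) for $W$.

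**Lemma 4.1.** Let $x\in P$ have its retained coordinates strictly between their bounds. Suppose that $As=0$, that the free coordinates of $x+s$ satisfy their bounds, and that $|s_j|\le\sigma_j/2$ for all $j\in B$. Then $x+s\in P$, its retained coordinates are strictly between their bounds, and

$$W(x+s,\mathcal B)-W(x,\mathcal B)\le\langle\nabla_xW(x,\mathcal B),s\rangle+2\sum_{j\in B}w_j\frac{s_j^2}{\sigma_j^2}+\frac L2\|s\|_1^2.\tag{4.1}$$

Moreover, $\sigma_j(x+s)\le\sigma_j(x)+|s_j|$ for all $j\in B$.

*Proof.* The claims on the bounds follow from $\sigma_j<d_j^\pm$. For $c>0$ and $|t|\le c/2$,

$$\frac1{c+t}=\frac1c-\frac t{c^2}+\frac{t^2}{c^2(c+t)}\le\frac1c-\frac t{c^2}+\frac{2t^2}{c^3}.$$

Apply this with $(c,t)=(d_j^-,s_j)$ and $(c,t)=(d_j^+,-s_j)$. Since $(d_j^-)^{-3}+(d_j^+)^{-3}\le\sigma_j^{-3}$, we obtain

$$\ln\frac{\sigma_j(x)}{\sigma_j(x+s)}\le\frac{\sigma_j(x)}{\sigma_j(x+s)}-1\le\beta_js_j+\frac{2s_j^2}{\sigma_j^2}.$$

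Multiplying by $w_j$, summing over $B$ and adding (2.2) gives (4.1). The last claim holds because the derivative of $\sigma_j$ is $-\sigma_j\beta_j$, which is at most 1 in absolute value. ∎

**Lemma 4.2.** A balancing step satisfies the hypotheses of Lemma 4.1. It has $\|s\|_1\le R_0/(6K)$, and it decreases $W$ by at least $\omega_0/(12K^2)$.

*Proof.* We have $\sum_jw_j|s_j|/\sigma_j\le\omega_0/(6K)$. Since $w_j\ge\omega_0$, it follows that

$$\frac{|s_j|}{\sigma_j}\le\frac1{6K},\qquad\sum_{j\in B}w_j\frac{s_j^2}{\sigma_j^2}\le\frac{\omega_0}{36K^2}.$$

By (2.3), $\sigma_j/w_j\le R_0/\omega_0$. Hence $\|s\|_1\le R_0/(6K)$ and $\frac L2\|s\|_1^2\le\omega_0/(36K^2)$.

By (2.6) and the choice of $\bar s$, we have $\langle\nabla_xW,\bar s\rangle\le-2/K+1/K$. The right-hand side of (4.1) is therefore at most

$$\frac{\omega_0}{K^2}\Big(-\frac16+\frac2{36}+\frac1{36}\Big)=-\frac{\omega_0}{12K^2}.\qquad∎$$

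The next lemma is the main step of the analysis.

**Lemma 4.3.** A trial step at level $\ell$ satisfies the hypotheses of Lemma 4.1 and has $\|s\|_1\le5rR_\ell$. After the step and the possible exchange, $\mathcal B$ is a reserve whose coordinates are strictly between their bounds, and $W$ has decreased by at least $\omega_\ell/5$.

*Proof.* Write $\omega=\omega_\ell$ and $R=R_\ell$. Coordinate $i$ satisfies its bounds after the step, since $t\le c_i/2$. At most $Kr$ retained coordinates move, and each has $|s_j|/\sigma_j\le t\theta/K\le4/K$. So Lemma 4.1 applies, and

$$\sum_{j\in B}\frac{|s_j|}{\sigma_j}\le4r,\qquad\sum_{j\in B}\frac{s_j^2}{\sigma_j^2}\le\frac{16r}K,\qquad\|s\|_1\le\frac R2+4rR\le5rR.$$

From $As=0$ and (3.2),

$$\langle\nabla_xW,s\rangle=\gamma_is_i+\sum_{j\in B}(\gamma_j+w_j\beta_j)s_j\le-|\gamma_i|t+\frac{12r}K\,\omega.$$

Since $K=200r$ and $LR^2=\omega/K^2$, inequality (4.1) gives

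$$W(x+s,\mathcal B)-W(x,\mathcal B)\le-|\gamma_i|t+\Big(\frac{12r}K+\frac{32r}K+\frac{25r^2}{2K^2}\Big)\omega\le-|\gamma_i|t+0.23\,\omega.\tag{4.2}$$

Suppose first that $t\theta<4$. Then $t=\min\{c_i,R\}/2$, so $|\gamma_i|t\ge\omega/2$ by (2.10). Hence $W$ decreases by at least $0.27\,\omega$.

Suppose now that $t\theta=4$, and that $i$ replaces $j$ in $C=B_{\ell k}$. Then $|v_j|=4\sigma_j(x)/t>0$. Since $a_i=-\sum_{j'\in C}v_{j'}a_{j'}$,

$$\operatorname{vol}\big((C\setminus\{j\})\cup\{i\}\big)=|v_j|\operatorname{vol}(C).$$

The new set thus indexes independent columns. The sets remain disjoint and keep their sizes, so the new family is a reserve.

Coordinate $i$ has moved a distance $t$ away from one bound, and it is at distance $c_i-t\ge t$ from the other. As $R\ge2t$, its width is

$$\sigma_i(x+s)\ge\Big(\frac2t+\frac1{2t}\Big)^{-1}=\frac{2t}5.$$

By Lemma 4.1, $\sigma_j(x+s)\le(1+4/K)\sigma_j(x)\le1.02\,\sigma_j(x)$. The exchange therefore increases $V(x+s,\cdot)$ by

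$$\omega\ln\frac{|v_j|\,\sigma_i(x+s)}{\sigma_j(x+s)}\ge\omega\ln\frac{1.6}{1.02}>0.44\,\omega.$$

Together with (4.2), this shows that $W$ decreases by at least $0.21\,\omega$. ∎

By induction, Lemmas 4.2 and 4.3 show that Algorithm 1 is well defined and that $W$ never increases.

**Proposition 4.4.** In a trial with $H(x,\lambda)>\varepsilon$, the expected decrease of $W$, conditioned on the previous iterations, is at least $\varepsilon/(40K^2n)$.

*Proof.* The previous iterations determine $x$, $\mathcal B$ and $\lambda$, and the algorithm does not stop in line 2. Each $i\in I$ is drawn with probability $1/n$, and then gains at least $\omega_{\ell(i)}/5$ by Lemma 4.3. Now apply Lemma 3.3. ∎

**Lemma 4.5.** Every pair $(x,\mathcal B)$ generated by Algorithm 1 satisfies

$$V(x,\mathcal B)\le V(x^0,\mathcal B^0)+\frac{\varepsilon}{150}\ln\frac1\rho.$$

*Proof.* Each width is largest at the midpoint $\bar x$. For $j$ retained at level $\ell$,

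$$\frac1{\sigma_j(x^0)}\le\frac2{\rho(g_j-e_j)}+\frac1{R_\ell}\le\frac1{\rho\,\sigma_j(\bar x)}.$$

By the choice of $\mathcal B^0$ and by (2.5),

$$V(x,\mathcal B)\le V(\bar x,\mathcal B)\le V(\bar x,\mathcal B^0)\le V(x^0,\mathcal B^0)+\frac{\varepsilon}{150}\ln\frac1\rho.\qquad∎$$

We can now state the main result.

**Theorem 4.6.** Let Assumptions 1 and 2 hold, and put

$$T=n\Big(\frac\Delta\varepsilon+\ln\frac1\rho\Big).$$

Algorithm 1 keeps all iterates in $P$ and stops almost surely. Its output $x$ satisfies

$$\Phi(x)\le\varepsilon,\qquad f(x)\le f(x^0)+\frac{\varepsilon}{150}\ln\frac1\rho.$$

The expected numbers of iterations and of evaluated partial derivatives are $O(r^4T)$. The number of coordinate changes is $O(r^5T)$. The hidden constants are absolute.

*Proof.* Feasibility follows from Lemmas 4.1–4.3, and $\Phi(x)\le\varepsilon$ follows from line 2 and Lemma 3.1. The bound on $f(x)$ follows from Lemma 4.5, since $W$ never increases. By the same lemma, the total decrease of $W$ in any run is at most

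$$D=\Delta+\frac{\varepsilon}{150}\ln\frac1\rho.$$

Put $N=K^2nD/\varepsilon$. Then $N=O(r^2T)$, and $D/\omega_0\le8N$ by (2.3). Also $n=O(T)$, because $\rho\le1/2$.

*Steps.* By Lemma 4.2, there are at most $12K^2D/\omega_0\le96K^2N$ balancing steps. Each changes at most $r+1$ coordinates. By Lemma 4.3, there are at most $5D/\omega_0\le40N$ trial steps. Each changes at most $Kr+1$ coordinates. This gives $O(r^3N)$ coordinate changes.

*Trials.* Summing Proposition 4.4 over all iterations shows that the expected number of trials with $H>\varepsilon$ is at most $40N$. A trial with $H\le\varepsilon$ stops the algorithm with conditional probability $1/n$. Since the algorithm stops at most once, the expected number of such trials is at most $n$. The expected number of iterations is therefore at most $96K^2N+40N+n$, which also proves almost sure termination.

*Refreshes.* By Lemmas 4.2 and 4.3 and by (2.3), the 1-norm of a step, divided by the decrease of $W$ in that iteration, is at most

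$$\max\{2K,25r\}\,\frac{R_0}{\omega_0}=\frac{2KR_0}{\omega_0}.$$

The steps of the whole run thus have total 1-norm at most $16KR_0N$. So level $\ell$ is refreshed at most $16KR_0N/(KR_\ell)=16N\,2^{-\ell}$ times. Each refresh takes at most $Kr$ derivatives. Summing over $\ell$ gives at most $32KrN$ derivatives.

*Other derivatives.* The initialization takes at most $n$ derivatives. Apart from refreshes, a trial takes at most three in conditional expectation: one in line 2, one in line 3, and one for a coordinate that enters the reserve. The expected total is at most

$$n+3(40N+n)+32KrN=O(r^4T).\qquad∎$$

By Lemma 3.1, the choice $\varepsilon=\eta^2/(2L)$ yields a gradient mapping of norm at most $\eta$. For fixed $r$, this takes $O\big(nL\Delta/\eta^2+n\ln(1/\rho)\big)$ coordinate operations in expectation.

**Remark 4.7** (other arithmetic). For $r=1$, system (2.7) asks whether $O(\log n)$ intervals intersect. If they do not, two of them are disjoint, and (2.8) restricted to these two coordinates gives $\bar s$. An iteration then takes $O(\log n)$ further arithmetic operations in expectation, and $\mathcal B^0$ is the solution of an assignment problem.

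For general $r$, an iteration solves one linear program with $O(r^2\log n)$ variables and at most $K$ linear systems of order at most $r$. Maximizing $V(\bar x,\cdot)$ may be expensive, but it can be avoided. If $A\neq0$ is integral, start from any reserve, found in polynomial time by matroid partition [6]. The sets never change size, and $1\le\operatorname{vol}(C)\le\max_i\|a_i\|^{|C|}$. Lemma 4.5 and Theorem 4.6 then hold with $1/\rho$ replaced by

$$\frac1\rho\cdot\max_i\|a_i\|\cdot\frac{\max_i(g_i-e_i)}{\min_i(g_i-e_i)}.$$

Only the additive logarithmic term is affected.

**Remark 4.8** (starting on the boundary). After removing the coordinates that are constant on $P$, there is a point $x^c\in P$ that satisfies Assumption 2 with some $\rho_c>0$. Given any other $x\in P$, put

$$G=|\langle\nabla f(x),x^c-x\rangle|+\frac L2\|x^c-x\|_1^2,\qquad\tau=\min\{1,\varepsilon/G\},\qquad x^0=x+\tau(x^c-x).$$

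Then $f(x^0)\le f(x)+\varepsilon$ by (2.2), and $\rho\ge\tau\rho_c$. Again only the additive term changes.

**Remark 4.9** (scaling). A constraint with nonzero coefficients can be rescaled to a plain sum, but this changes $L$ and $\Phi$. Theorem 4.6 holds uniformly in $A$, so the scaling can instead be chosen to suit $f$. If $|\partial_i\partial_jf|\le\sqrt{L_iL_j}$ with $L_i>0$, apply the theorem in the variables $\sqrt{L_i}\,x_i$, with $L=1$. The same bounds then hold with $L\|s\|^2$ replaced by $\sum_iL_is_i^2$ in (3.1).

## 5 Comparison with blocks chosen in advance

We now show that the factor $n^2$ in the earlier bounds is not a weakness of their analysis. A *scheduled descent method* receives $P$, $x^0$, $L$ and $\varepsilon$, and works as follows.

- It generates blocks $J_0,J_1,\ldots\subseteq[n]$, deterministically or at random, without information on $f$.
- It chooses $x^{m+1}\in P$ so that it differs from $x^m$ only on $J_m$. This choice may use the blocks, random bits, and the values and full gradients of $f$ at $x^0,\dots,x^m$.
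- It guarantees $f(x^{m+1})\le f(x^m)$ in every run, for every $f$ that satisfies Assumption 1 with constant $L$.

We charge only $|J_m|$ for iteration $m$. The class contains $q$-RCCD for every $q$, run with the constants $L_J=qL$ that Assumption 1 provides. It also allows cyclic orders, non-uniform sampling and varying block sizes. Full-gradient methods correspond to $J_m=[n]$. Line searches are not included.

The proof below uses the classical device of altering a function away from the points already visited [12].

**Theorem 5.1.** Let $n$ be even, $L>0$ and $\Delta\ge8\varepsilon>0$. For every scheduled descent method there is an instance of (2.1) with $r=1$ and $f(x^0)-f^*=\Delta$, satisfying Assumption 1, on which the expected cost of reaching $\Phi(x^m)\le\varepsilon$ is at least

$$\frac{n^2\Delta}{1024\,\varepsilon}.$$

*Proof.* Put $\nu=n/2$, $\delta=\sqrt{32L\varepsilon/\nu}$ and $U=\Delta/(\nu\delta)$. Let $z(x)=\sum_{i\le\nu}x_i$, and take

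$$P=\Big\{x\in[0,U]^n:\ z(x)=\nu\sum_{j>\nu}x_j\Big\},\qquad x^0=0.$$

For $k\in\{\nu+1,\dots,n\}$, let $f_k(x)=\delta(z(x)-2\nu x_k)$. On $P$ we have $\nu x_k\le z(x)\le\nu U$. Hence $f_k(x)\ge-\delta z(x)\ge-\Delta$, with equality when $x_1=\dots=x_\nu=x_k=U$.

*Points with small $z$ are not stationary.* Let $x\in P$ have $z(x)\le\nu U/2$. With $\tau=8\varepsilon/\Delta\le1$, put $s_i=\tau(U-x_i)$ for $i\le\nu$ and $s_k=\tau(U-z(x)/\nu)$. Let the other entries of $s$ be zero. Then $x+s\in P$ and $\|s\|^2\le2\nu\tau^2U^2$. For the objective $f_k$, this gives

$$\Phi(x)\ge\frac{\tau\delta\nu U}2-L\nu\tau^2U^2=4\varepsilon-2\varepsilon>\varepsilon.$$

*The value of $z$ grows slowly.* Fix a run on $f_k$, and let $Z_m=\max_{m'\le m}z(x^{m'})$. The function

$$f_k(x)+\frac L2\max\{z(x)-Z_m,0\}^2$$

satisfies Assumption 1. It has the same values and gradients as $f_k$ at $x^0,\dots,x^m$. The method therefore produces the same $x^{m+1}$ for it, and the descent guarantee gives

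$$\frac L2(Z_{m+1}-Z_m)^2\le f_k(x^m)-f_k(x^{m+1}).$$

Suppose that $\Phi(x^M)\le\varepsilon$, so that $Z_M>\nu U/2$. Summing over $m<M$ gives

$$\sum_{m<M}(Z_{m+1}-Z_m)^2\le\frac{2\delta Z_M}L.$$

The increments add up to $Z_M$. By the Cauchy–Schwarz inequality, the number of nonzero increments is at least

$$\frac{LZ_M}{2\delta}\ge\frac{L\nu U}{4\delta}=\frac{\nu\Delta}{128\,\varepsilon}=:N_0.$$

If $k\notin J_m$, then $x_k$ does not move, and descent forces $z(x^{m+1})\le z(x^m)$. So $k$ lies in at least $N_0$ of the blocks $J_0,\dots,J_{M-1}$.

*Choice of $k$.* The law of the blocks does not depend on $k$. For a given sequence of blocks, let $C_k$ be their total size up to and including the $\lceil N_0\rceil$-th block that contains $k$, with $C_k=\infty$ if there is no such block. The cost on $f_k$ is at least $C_k$, where a run that never reaches the target has infinite cost.

The $i$-th smallest of the $\nu$ numbers $C_k$ is at least $iN_0$, so their average is at least $\nu N_0/2$. Hence some $k$ has $E[C_k]\ge\nu N_0/2=n^2\Delta/(1024\,\varepsilon)$. ∎

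On these instances, Remark 4.8 applies with $x_i^c=U/2$ for $i\le\nu$ and $x_j^c=U/n$ for $j>\nu$. It gives $\ln(1/\rho)=O(\ln(n\Delta/\varepsilon))$. Algorithm 1 thus solves them with $O(n\Delta/\varepsilon+n\ln n)$ expected operations. For $\Delta/\varepsilon\ge\ln n$, this is smaller than the bound of Theorem 5.1 by a factor of order $n$.

## 6 Conclusions

We asked whether a random coordinate constrained algorithm benefits from keeping some of its coordinates. For any fixed number of linear constraints, a reserve of $O(\log n)$ coordinates restores the order $n\Delta/\varepsilon$ of uncoupled random coordinate descent, up to an additive start-up cost (Theorem 4.6). No convexity, non-degeneracy or conditioning assumption is needed. Scheduled descent methods need order $n^2\Delta/\varepsilon$ for every choice of block sizes (Theorem 5.1).

These are worst-case results, and we report no numerical experiments. The constants and the powers of $r$ have not been optimized. It remains open what the best dependence on $r$ is, and whether the same order can be reached by a method that never increases $f$.

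## References

1. D. S. Atkinson and P. M. Vaidya. A cutting plane algorithm for convex programming that uses analytic centers. *Math. Program.* 69, 1995.
2. A. Beck. The 2-coordinate descent method for solving double-sided simplex constrained minimization problems. *J. Optim. Theory Appl.* 162, 2014.
3. C.-C. Chiu, P.-Y. Lin and C.-J. Lin. Two-variable dual coordinate descent methods for linear SVM with/without the bias term. *SIAM International Conference on Data Mining*, 2020.
4. A. Cristofari. An almost cyclic 2-coordinate descent method for singly linearly constrained problems. *Comput. Optim. Appl.* 73, 2019.
5. A. Cristofari. Active-set identification with complexity guarantees of an almost cyclic 2-coordinate descent method with Armijo line search. arXiv:2103.04891.
6. J. Edmonds. Minimum partition of a matroid into independent subsets. *J. Res. Nat. Bur. Standards* 69B, 1965.
7. A. Ghaffari-Hadigheh, L. Sinjorgo and R. Sotirov. On convergence of a $q$-random coordinate constrained algorithm for non-convex problems. arXiv:2210.09665.
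8. D. E. Knuth. Semi-optimal bases for linear dependencies. *Linear Multilinear Algebra* 17, 1985.
9. I. Necoara, Yu. Nesterov and F. Glineur. Random block coordinate descent methods for linearly constrained optimization over networks. *J. Optim. Theory Appl.* 173, 2017.
10. I. Necoara and A. Patrascu. A random coordinate descent algorithm for optimization problems with composite objective function and linear coupled constraints. *Comput. Optim. Appl.* 57, 2014.
11. I. Necoara and M. Takáč. Randomized sketch descent methods for non-separable linearly constrained optimization. arXiv:1808.02530.
12. A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
13. Yu. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.* 22, 2012.
14. A. Patrascu and I. Necoara. Efficient random coordinate descent algorithms for large-scale structured nonconvex optimization. *J. Global Optim.* 61, 2015.
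15. A. V. Ramesh, A. Mishkin, M. Schmidt, Y. Zhou, J. W. Lavington and J. She. Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm. arXiv:2307.01169.
16. P. Richtárik and M. Takáč. Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. *Math. Program.* 144, 2014.
17. Y. Su, C. Zhang, P. Huang, T. Li and Y. Ye. Scalable first-order interior point trust region algorithms for linearly constrained optimization. arXiv:2604.24488.
18. P. Tseng and S. Yun. Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization. *J. Optim. Theory Appl.* 140, 2009.
19. S. J. Wright. Coordinate descent algorithms. *Math. Program.* 151, 2015.
20. W. I. Zangwill. The convex simplex method. *Management Sci.* 14, 1967.
21. Linear convergence and cycle complexity of safeguarded almost cyclic two-coordinate descent under quadratic growth. Preprint, arXiv:2612.43460.
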